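\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ml}{m_{\mathrm{left}}}
\newcommand{\mr}{m_{\mathrm{right}}}

\title{Serial and parallel processing in hierarchical neural networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we revisit the Hebbian network built on Dyson's hierarchical lattice. Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani showed, by free-energy bounds and by a signal-to-noise analysis, that it supports serial states, where all the neurons recall one pattern, and parallel states, where different communities recall different patterns. We give a short proof of both parts. The free-energy bounds, so far obtained by interpolating level after level, follow from a single application of Jensen's inequality. The critical loads follow from a change of variables that turns the noise into a sum of independent signs. Each argument covers all these states at once, at finite size and for any number of patterns.

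As a by-product we correct the limiting critical load and prove that, for slowly decaying couplings, most communities keep their patterns forever under the noiseless dynamics.
\end{abstract}

\section{Introduction}

The statistical mechanics of associative memory grew out of models without geometry, in which the strength of a synapse does not depend on where its two neurons lie \cite{hopfield,AGS}. A convenient way to restore a distance is Dyson's hierarchical lattice \cite{dyson}, where spins are grouped in pairs, pairs of pairs, and so on, with weaker couplings at each step. With Hebbian couplings it becomes the hierarchical Hopfield model.\footnote{The same name is used for networks with hidden layers, as in \cite{HHL}. Those are different models.}

For Dyson's ferromagnet, Castellana, Barra and Guerra \cite{CBG} obtained what they called the \emph{non-mean-field bound} on the free energy. They use a two-parameter interpolating Hamiltonian to pass fluctuations from each level to the one below, control the remainder by a Griffiths inequality, and iterate. Agliari et al.\ carried the interpolation over to mixed states and to Hebbian couplings in \cite{meta}. In \cite{source} (see also \cite{letter}) they combined these bounds with a state-by-state computation of signal and noise, and concluded that the network works as a serial and as a parallel processor, at the cost of a reduced capacity.

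As we are going to see, neither interpolation, nor induction on the levels, nor correlation inequalities are needed. The non-mean-field bound is the ordinary variational bound for independent spins, once the Hamiltonian is written without self-interactions.

The note is organized as follows. The next subsections recall the one tool we need, define the network and state the theorem. Section 2 proves its thermodynamic part and Section 3 its signal-to-noise part, in each case for the Dyson model first and for the Hopfield model afterwards. Section 4, which is not needed for the theorem, draws a consequence for the dynamics.

\subsection{Mean-field tools: The bound from independent spins}

The following is the textbook Gibbs--Bogoliubov inequality for a product measure.

\begin{lemma}\label{jensen}
Let $K$ be a real symmetric $N\times N$ matrix with zero diagonal, let $b,y\in\R^N$ and put $t_i=\tanh y_i$. Then
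\[
\log\sum_{S\in\{\pm1\}^N}e^{\frac12\sum_{i,j}K_{ij}S_iS_j+\sum_ib_iS_i}
\ge\sum_i\big[\log2\cosh y_i+(b_i-y_i)t_i\big]+\frac12\sum_{i,j}K_{ij}t_it_j .
\]
\end{lemma}

\begin{proof}
The sum over $S$ equals $\langle e^{X}\rangle\prod_i2\cosh y_i$, where $X=\frac12\sum_{i,j}K_{ij}S_iS_j+\sum_i(b_i-y_i)S_i$ and the brackets average over independent spins with means $t_i$. Now use $\langle e^X\rangle\ge e^{\langle X\rangle}$.
\end{proof}

\subsection{The network and its hierarchical weights}

Fix $\sigma\in(\frac12,1)$ and take $N=2^n$ neurons $S_i=\pm1$ (our $n$ is the $k+1$ of \cite{source}). The \emph{communities} of level $l$ are the $2^{n-l}$ consecutive blocks of $2^l$ sites, and those of level $1$ are called \emph{dimers}. The distance $d_{ij}$ is the lowest level at which $i$ and $j$ share a community. The network stores $p$ patterns, whose entries $\xi_i^\mu$ are independent fair signs. We write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, let $\xi$ be a generic such vector, and denote by $\E$ the average over the patterns. The Hamiltonian is\footnote{The recursive form of $H$ in \cite{source} also contains the terms $i=j$. They add a positive constant to $f_n$, so all our lower bounds hold for that form too. The stimuli are coupled to the overlaps, as in \cite{meta}.}
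\[
H(S)=-\sum_{i<j}w_{ij}\,(\xi_i\cdot\xi_j)\,S_iS_j,\qquad
w_{ij}=\sum_{l=d_{ij}}^n4^{-\sigma l}\quad(i\ne j),\qquad w_{ii}=0,
\]
and, given stimuli $h\in\R^p$, the free energy is
\[
f_n=\frac1N\,\E\log Z,\qquad Z=\sum_S\exp\Big[-\beta H(S)+\sum_i(h\cdot\xi_i)S_i\Big].
\]
For $p=1$ the Mattis gauge $S_i\to\xi_iS_i$ gives the Dyson model, whose coupling constant $J$ we absorb in $\beta$.

Put $\rho=2^{1-2\sigma}$ and $C_y=1/(2^y-1)$,\footnote{This is the definition of \cite{meta}. The expression for $C_{2\sigma-1}$ in \cite{source} has a misprinted exponent.} and note that $\rho>C_{2\sigma}$ because $4^\sigma>2$. Let
\[
Q_r=\sum_{l=1}^r(2^l-1)4^{-\sigma l}\ \uparrow\ Q=C_{2\sigma-1}-C_{2\sigma}=\frac{4^\sigma}{(4^\sigma-1)(4^\sigma-2)},\qquad \varepsilon_r=Q-Q_r .
\]
Since $2^{d-1}$ sites lie at distance $d$ from a given one, we also have
\[
V_n:=\sum_jw_{ij}^2=\sum_{d=1}^n2^{d-1}\Big(\frac{4^{\sigma(1-d)}-4^{-\sigma n}}{4^\sigma-1}\Big)^2\ \uparrow\ V=\frac{16^\sigma}{(4^\sigma-1)^2(16^\sigma-2)} .
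\]

A \emph{profile} $\mathbf m$ assigns a vector $m_i\in\R^p$ to each site. We write $(\mathbf a,\mathbf m)=\sum_ia_i\cdot m_i$ and
\begin{equation}\label{W}
(W\mathbf m)_i:=\sum_jw_{ij}m_j=\sum_{l=1}^n4^{-\sigma l}\sum_{j:\,0<d_{ij}\le l}m_j .
\end{equation}
Three cases can be read off from (\ref{W}). A constant profile $m$ has $(W\mathbf m)_i=Q_nm$. A profile with values $\ml,\mr$ on the two halves, and mean $\bar m=(\ml+\mr)/2$, has
\begin{equation}\label{halves}
(W\mathbf m)_i=A_nm_i+\rho^n\bar m,\qquad A_n=Q_n-\rho^n=\sum_{l=1}^{n-1}\rho^l-\sum_{l=1}^n4^{-\sigma l},
\end{equation}
where $A_n>\rho-C_{2\sigma}>0$ for $n\ge2$. Finally, let $\mathbf m$ be constant on each community of level $r$, with $|m_i|\le M$. The levels $l\le r$ contribute $Q_rm_i$ and the others a vector of norm at most $M\varepsilon_r$, so
\begin{equation}\label{decouple}
|(W\mathbf m)_i-Qm_i|\le2M\varepsilon_r .
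\end{equation}

\subsection{Serial and parallel processing: The statement}

With $L(g)=\E\log2\cosh(g\cdot\xi)$, define the trial free energies
\begin{align*}
\Phi_n(\mathbf m)&=\frac1N\sum_iL\big(h+\beta(W\mathbf m)_i\big)-\frac{\beta}{2N}(\mathbf m,W\mathbf m),\\
\varphi(m)&=L(h+\beta Qm)-\frac{\beta Q}2|m|^2 .
\end{align*}
The field on neuron $i$ is $F_i=\sum_jw_{ij}(\xi_i\cdot\xi_j)S_j$, and a state is \emph{stable} if $S_iF_i>0$ for all $i$. For a state built from the patterns, the \emph{signal} is $I_i=\E S_iF_i$ and the \emph{noise} is $R_i=S_iF_i-I_i$.

The result of \cite{source} is not displayed there as a theorem. It consists of the assertions below, of which (a)--(c) are given here in a more general form.

\begin{theorem}\label{main}
Let $\sigma\in(\frac12,1)$, $\beta>0$, $n\ge2$, $p\ge1$ and $h\in\R^p$.
\begin{itemize}
\item[(a)] $f_n\ge\Phi_n(\mathbf m)$ for every profile that is constant on each dimer. In particular, for all $m,\ml,\mr\in\R^p$ we have the serial and parallel bounds
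\begin{align}
f_n&\ge L(h+\beta Q_nm)-\frac{\beta Q_n}2|m|^2,\label{serial}\\
f_n&\ge\frac12\sum_{b=\mathrm{left},\mathrm{right}}\Big[L(h+\beta A_nm_b+\beta\rho^n\bar m)-\frac{\beta A_n}2|m_b|^2\Big]-\frac{\beta\rho^n}2|\bar m|^2 .\label{parallel}
\end{align}

\item[(b)] If $\mathbf m$ takes values $m^{(1)},\dots,m^{(q)}$ of norm at most $M$ on the $q=2^{n-r}$ communities of level $r$, then, whatever $p$ is,
\[
\Big|\Phi_n(\mathbf m)-\frac1q\sum_{b=1}^q\varphi(m^{(b)})\Big|\le\beta(2M+M^2)\,\varepsilon_r .
\]
For fixed $p$ the limit $f=\lim_nf_n$ exists, and the serial and parallel bounds on it coincide:
\begin{equation}\label{limit}
f\ge\sup_m\varphi(m)=\sup_{m^{(1)},\dots,m^{(q)}}\frac1q\sum_{b=1}^q\varphi(m^{(b)}).
\end{equation}

\item[(c)] The maximizers of $\varphi$ solve $m=\E[\xi\tanh((h+\beta Qm)\cdot\xi)]$. At $h=0$ the critical noise of the bound is $Q$. For $\beta Q\le1$ the only maximizer is $0$. For $\beta Q>1$ the maximizers are the $2p$ vectors with a single nonzero entry $\pm m_*$, where $m_*=\tanh(\beta Qm_*)>0$. Thus in (\ref{limit}) each community selects exactly one pattern, and all selections are optimal.

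\item[(d)] In the Dyson model the pure state and the state with opposite halves are stable, with $S_iF_i=Q_n$ and $S_iF_i=A_n$ respectively. The state with one reversed community of fixed level $r\ge1$ is, for large $n$, stable if $\sigma>\frac{r+1}{2r}$ and unstable if $\sigma<\frac{r+1}{2r}$.

\item[(e)] In the Hopfield model consider the serial state $S=\xi^\mu$, and the parallel state equal to $\xi^\mu$ on one half and to $\xi^\gamma$, $\gamma\ne\mu$, on the other. The signal exceeds the noise, $I_i>(\E R_i^2)^{1/2}$, if and only if, respectively,
\[
p<P_n^{\rm ser}=1+\frac{Q_n^2}{V_n},\qquad p<P_n^{\rm par}=1+\frac{Q_n(Q_n-\rho^n)}{V_n}.
\]
Hence $P_n^{\rm par}<P_n^{\rm ser}$, and both loads tend to the finite value\footnote{In \cite{source} the limit of $V_n$ is printed with $4^\sigma-1$ in place of $(4^\sigma-1)^2$, which divides $P_c-1$ by $4^\sigma-1>1$. The range of loads obtained here therefore contains the one printed there.}
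\[
P_c=1+\frac{Q^2}{V}=1+\frac{16^\sigma-2}{(4^\sigma-2)^2}.
\]
\end{itemize}
\end{theorem}

\section{Insights from Jensen's inequality}

\subsection{Pure and mixed free energies in the Dyson model}

We first observe that, if a profile $\mathbf u$ is constant on each dimer, then by (\ref{W})
\begin{equation}\label{positive}
(\mathbf u,W\mathbf u)=\sum_{l=1}^n4^{-\sigma l}\Big[\sum_{B\text{ of level }l}\Big|\sum_{i\in B}u_i\Big|^2-(\mathbf u,\mathbf u)\Big]\ge(\rho-C_{2\sigma})(\mathbf u,\mathbf u)\ge0 .
\end{equation}
Here we kept only the squares of level $1$, which add up to $2(\mathbf u,\mathbf u)$. Moreover $W\mathbf u$ is again constant on each dimer, since exchanging the two sites of a dimer preserves all distances.

Now let $\mathbf m$ be a scalar profile, constant on each dimer. Lemma \ref{jensen} with $K_{ij}=\beta w_{ij}$, $b_i=h$ and $y_i=h+\beta(W\mathbf m)_i$ gives, after completing the square,
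\[
Nf_n\ge N\Phi_n(\mathbf m)+\frac\beta2\big(\mathbf t-\mathbf m,W(\mathbf t-\mathbf m)\big)\ge N\Phi_n(\mathbf m).
\]
A constant profile yields Theorem 5 of \cite{CBG}, and a profile constant on the two halves yields the mixed-state bound, Eq.~(36) of \cite{meta}.

\subsection{Serial and parallel free energies in the Hopfield model}

Lemma \ref{jensen} places no condition on the signs of the couplings, so the same step works with Hebbian ones.

\begin{proof}[Proof of (a)]
Put $g_i=h+\beta(W\mathbf m)_i$ and, at fixed patterns, apply Lemma \ref{jensen} with
\[
K_{ij}=\beta w_{ij}\,\xi_i\cdot\xi_j,\qquad b_i=h\cdot\xi_i,\qquad y_i=g_i\cdot\xi_i .
\]
The vectors $t_i\xi_i$ at distinct sites are independent, with means $a_i=\E[\xi\tanh(g_i\cdot\xi)]$. Since $w_{ii}=0$, averaging over the patterns gives
\begin{align*}
Nf_n&\ge\sum_iL(g_i)-\beta(\mathbf a,W\mathbf m)+\frac\beta2(\mathbf a,W\mathbf a)\\
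&=N\Phi_n(\mathbf m)+\frac\beta2\big(\mathbf a-\mathbf m,W(\mathbf a-\mathbf m)\big).
\end{align*}
The profile $\mathbf a-\mathbf m$ is constant on each dimer, so the last term is nonnegative by (\ref{positive}). A constant profile gives (\ref{serial}), and (\ref{halves}) gives (\ref{parallel}).\footnote{One may treat $\bar m$ as a third free parameter, as in \cite{meta}. The supremum is unchanged, because the right side of (\ref{parallel}) then tends to $-\infty$ at infinity and its stationarity equations force $\bar m=(\ml+\mr)/2$. The two-block displays of \cite{source} agree with (\ref{parallel}) up to misprints and, in the Hopfield case, a term $4^{-\sigma n}$ in $A_n$ that disappears in the limit.}
\end{proof}

\begin{proof}[Proof of (b)]
For every $p$ we have $|L(g)-L(g')|\le\E|(g-g')\cdot\xi|\le|g-g'|$. By (\ref{decouple}), replacing $(W\mathbf m)_i$ with $Qm_i$ therefore changes the two terms of $\Phi_n$ by at most $2\beta M\varepsilon_r$ and $\beta M^2\varepsilon_r$. This is the first claim.

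Deleting the levels above $r$ changes $H$ by at most $Np\varepsilon_r/2$ and leaves independent copies of the network with $r$ levels. Hence $|f_n-f_r|\le\beta p\varepsilon_r/2$ for $n\ge r$, and $f$ exists. (By the strong law of large numbers for these copies, $f$ is also the almost sure limit of $N^{-1}\log Z$.) Letting $n\to\infty$ in (\ref{serial}) gives the inequality in (\ref{limit}). The equality holds because the $m^{(b)}$ vary independently.
\end{proof}

\begin{proof}[Proof of (c)]
The function $\varphi$ is smooth and tends to $-\infty$ at infinity. So it has maximizers, and they satisfy $\nabla\varphi=0$, which is the stated equation. Let $h=0$. The function $s\mapsto\log\cosh\sqrt s$ is strictly concave on $[0,\infty)$, as $\tanh x/x$ is strictly decreasing for $x>0$. Since $\E(m\cdot\xi)^2=|m|^2$, we get
\[
\varphi(m)\le\log2\cosh(\beta Q|m|)-\frac{\beta Q}2|m|^2,
\]
with equality exactly when $(m\cdot\xi)^2$ is constant, that is, when $m$ has at most one nonzero entry. The right side has derivative $\beta Q[\tanh(\beta Q|m|)-|m|]$ in $|m|$. It is therefore maximal only at $|m|=0$ if $\beta Q\le1$, and only at $|m|=m_*$ otherwise.
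\end{proof}

Part (c) is the classical result of \cite{AGS} at inverse noise $\beta Q$, and the concavity argument is a standard one, included for completeness. Note also that the error in (b) does not involve $p$. It vanishes whenever the size of the communities diverges, which covers in particular a logarithmic number of patterns shared among a logarithmic number of communities.

\section{Insights from the Mattis gauge}

\subsection{One formula for all the fields}

Let each site $j$ recall a pattern $\mu(j)$ with a sign $s_j$, both fixed in advance, so that $S_j=s_j\xi_j^{\mu(j)}$. Let $e_j\in\R^p$ have entry $s_j$ in position $\mu(j)$ and zeros elsewhere. Then
\[
\eta_j:=S_j\xi_j=e_j+\zeta_j,
\]
where $\zeta_j$ has a zero in position $\mu(j)$ and independent fair signs in the other $p-1$ positions. Therefore
\begin{equation}\label{gauge}
S_iF_i=\sum_jw_{ij}\,\eta_i\cdot\eta_j=e_i\cdot(W\mathbf e)_i+\zeta_i\cdot(W\mathbf e)_i+\sum_{j\ne i}w_{ij}\,\eta_i\cdot\zeta_j .
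\end{equation}
Given $\zeta_i$, the products $\eta_i^\nu\zeta_j^\nu$ with $j\ne i$ and $\nu\ne\mu(j)$ are independent fair signs. So the last two terms together form a linear combination of independent fair signs, and summing the squared coefficients gives
\begin{equation}\label{SN}
I_i=e_i\cdot(W\mathbf e)_i,\qquad \E R_i^2=|(W\mathbf e)_i|^2-I_i^2+(p-1)V_n .
\end{equation}

\subsection{Stable states of the Dyson network}

\begin{proof}[Proof of (d)]
For $p=1$ there is no noise, and $S_iF_i=e_i(W\mathbf e)_i$. This equals $Q_n$ in the pure state and, by (\ref{halves}), $A_n>0$ when the halves are opposite.

As $n\to\infty$, the total weight $w_{ij}$ of the sites at distance $d$ from $i$ increases to $Q(1-\rho)\rho^{d-1}$. A neuron in a reversed community of level $r$ thus receives, in the limit, weight $Q(1-\rho^r)$ from that community and $Q\rho^r$ from the rest. Hence $S_iF_i\to Q(1-2\rho^r)$, which has the sign of $\sigma-\frac{r+1}{2r}$. Any other neuron receives weight at most $Q(1-\rho)\rho^r\le Q/4$ from the reversed community, so it has $S_iF_i\ge Q_n-Q/2>0$ for large $n$.
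\end{proof}

For $r=1$ and $r=2$ we recover the instability of the dimer and the threshold $\sigma=3/4$ for the square found in \cite{source}.

\subsection{Signal and noise for serial and parallel retrieval}

\begin{proof}[Proof of (e)]
In the serial state $(W\mathbf e)_i=Q_ne_i$, so (\ref{SN}) gives
\[
I_i=Q_n,\qquad \E R_i^2=(p-1)V_n .
\]
In the parallel state (\ref{halves}) gives $(W\mathbf e)_i=(Q_n-\frac12\rho^n)e_i+\frac12\rho^ne'$, where $e'$ is the unit vector of the other half and is orthogonal to $e_i$. So
\[
I_i=Q_n-\tfrac12\rho^n>0,\qquad \E R_i^2=(p-1)V_n+\tfrac14\rho^{2n}.
\]
Solving $I_i^2>\E R_i^2$ for $p$ gives the two loads. Their limit follows from $Q_n\to Q$, $V_n\to V$ and $\rho^n\to0$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Insights from the noiseless dynamics}

The criterion in (e) compares amplitudes at a single neuron, and in \cite{source} the persistence of the states is checked by simulation. Formula (\ref{gauge}) also yields a proof of persistence at zero noise, by the usual combination of an exponential bound and a union bound (see \cite{MPRV} for the fully connected network). We use Hoeffding's inequality \cite{hoeffding}: a linear combination $Y$ of independent fair signs with variance at most $v$ satisfies $\mathbb P(Y\le-x)\le e^{-x^2/(2v)}$ for $x\ge0$.

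\begin{proposition}\label{frozen}
Let $p\ge2$ and let $r\le n$ satisfy $(p+1)\varepsilon_r\le Q/2$. Start each community of level $r$ in a prescribed pattern, and update the neurons by $S_i\leftarrow\operatorname{sign}F_i$ in any order. For each such community, the probability that any of its neurons ever changes is at most
\[
2^r\exp\Big[-\frac{P_c-1}{8(p-1)}\Big].
\]
\end{proposition}

\begin{proof}
Let $B$ be the community and $i\in B$. By (\ref{W}), the weights $w_{ij}$ add up to at least $Q-\varepsilon_r$ over $j\in B$, and to at most $\varepsilon_r$ over $j\notin B$. Whatever their state, the neurons outside $B$ therefore contribute at most $p\varepsilon_r$ in absolute value to $S_iF_i$. As in (\ref{gauge}), those inside initially contribute
\[
X_i=\sum_{j\in B}w_{ij}+\sum_{j\in B\setminus\{i\}}w_{ij}\,\eta_i\cdot\zeta_j .
\]
Hoeffding's inequality with $x=Q/2$ and $v=(p-1)V$ gives $\mathbb P(X_i\le p\varepsilon_r)\le e^{-Q^2/(8(p-1)V)}$. Outside these $2^r$ events, $S_iF_i>0$ throughout $B$ for as long as $B$ is in its initial state, so no neuron of $B$ can be the first in $B$ to change.
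\end{proof}

To see when this bound is small, put $\tau=2\sigma-1$. Since $\varepsilon_r\le C_{2\sigma-1}\rho^r\le\frac32Q\,2^{-\tau r}$, we may take $r=\lceil\tau^{-1}\log_2(3p+3)\rceil$. Since $4^\sigma-2\le2\tau$, we have $P_c-1\ge1/(2\tau^2)$. The bound is then at most
\[
2\exp\Big[\frac{\log(3p+3)}{\tau}-\frac1{16(p-1)\tau^2}\Big],
\]
which tends to zero as $\sigma\downarrow\frac12$ at fixed $p$. In this regime the expected fraction of neurons that ever leave a serial or parallel state is arbitrarily small, uniformly in $n\ge r$.

Some errors are unavoidable for $p\ge3$. Let $i$ be the first site of $B$, and suppose that $\zeta_j=-\zeta_i$ for all other $j\in B$. Then $\eta_i\cdot\eta_j=2-p\le-1$ for these $j$, so $S_iF_i\le-Q+(p+1)\varepsilon_r<0$. This happens with probability $2^{-(p-1)(2^r-1)}$, independently in each community. Hence, at fixed $\sigma$ and $p\ge3$, the probability that the state is exactly stable tends to zero as $n\to\infty$. The criterion in (e) therefore cannot be read as the stability of every neuron.

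\section{Conclusions and perspectives}

Serial and parallel processing have a common origin in (\ref{decouple}): on profiles that are constant on large communities, the coupling matrix acts almost as multiplication by $Q$. Jensen's inequality turns this fact into equal free-energy bounds, and the Mattis gauge turns it into equal limiting loads.

As in \cite{source}, the thermodynamic statements concern a lower bound, so the self-consistency equations and the critical noise in (c) belong to that bound and need not be those of the Gibbs measure. A description of the latter, and a version of Proposition \ref{frozen} at positive noise, would require further ideas.

\end{document}
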